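# Deterministic Minimization under a Gradient-Direction Curvature Bound Has Stretched-Exponential Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Curvature-Aware Minimization (MeCAM) penalizes a central difference of the loss along its gradient, yet its convergence proof assumes a bound on the whole Hessian. We ask what can be guaranteed when only the penalized quantity is bounded from above. We first take its vanishing-radius limit, the second derivative along the gradient. At any fixed, sufficiently small accuracy, the deterministic query complexity of finding a stationary point in dimension $k$ lies between $\exp(\Omega(k^{1/14}))$ and $\exp(O(\sqrt{k\log k}))$. The lower bound allows loss values and derivatives of every order. Randomized algorithms need $\exp(\Omega((\log k)^{1/3}))$ queries, so no rate is dimension-free, even up to polylogarithmic factors. We then bound the central difference at every radius. For deterministic methods that ignore loss values, as the MeCAM update does, exhaustive search remains optimal up to a constant factor per dimension.

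## 1. Introduction

Many training methods favor regions where the loss has small curvature. Since the Hessian is too large to compute, they probe it in one direction. Sharpness-Aware Minimization (SAM) [2] chooses the direction of the gradient.

Chen et al. [1] probe both sides of the current point. Their method, MeCAM, is derived from the penalty $f(\theta+\delta)+f(\theta-\delta)-2f(\theta)$, with $\delta$ parallel to $\nabla f(\theta)$. Their Theorem 3.4 gives a dimension-free $O(\log T/\sqrt T)$ rate for the mean squared gradient norm, assuming $L$-smoothness and bounded gradients.

A natural improvement would replace $L$ by a bound on the curvature that MeCAM penalizes. Such a bound is enough for the gradient flow, which then reaches an approximate stationary point along a path of dimension-free length. We show that no algorithm inherits a dimension-free guarantee.

The bound limits how quickly the gradient shrinks along the flow, but it lets the gradient turn. We build a smooth map that hands the gradient from one input to another with almost no change in norm. Nesting it $m$ times produces about $2^m$ directions that must be discovered in order. Against deterministic algorithms, these fit into $\mathrm{poly}(m)$ dimensions.

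We make three contributions, each for sufficiently small accuracy.

1. With the second derivative along the gradient bounded above, we prove that the deterministic complexity at fixed accuracy is $\exp(k^{\Theta(1)})$, with exponent between $1/14$ and $1/2+o(1)$.
2. For the same class, we prove a super-polylogarithmic lower bound against randomized algorithms.
3. With the central difference bounded above at all radii, we determine the deterministic complexity without loss values, up to a constant factor per dimension. MeCAM itself has no uniform rate on this class, even in the plane.

## 2. Related Work

### 2.1. Curvature along the Gradient

CR-SAM [3] also uses a central difference along the gradient. Wen et al. [4] show that probing this direction and probing the worst direction favor different minima. Mishkin et al. [5] prove guarantees under directional smoothness, which controls the one-sided Taylor remainder over a whole step. We study what happens when only the central difference, or its limit, is controlled.

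### 2.2. Lower Bounds for Stationary Points

Carmon et al. [6] prove that gradient descent is optimal for smooth losses in high dimension. We use their ideas of revealing one coordinate per query and compressing distant queries. For nonsmooth losses, dimension-dependent lower bounds appear in [7, 8, 9]. Our Theorem 3.5 uses the constant-gradient adversary of Jordan et al. [8]. Choosing directions nearly orthogonal to earlier queries is also a known device; see [10]. The new difficulty here is to keep a curvature inequality valid at every point of a smooth function.

### 2.3. The Infinity Laplacian

The second derivative along the gradient is the normalized infinity Laplacian. Lemma 3.1 is a smooth form of the slope estimates of Crandall, Evans and Gariepy [11]. Our upper bound makes the blow-up argument of Crandall and Evans [12] quantitative. Slow rotation across scales goes back to John's logarithmic spiral [13]. For solutions of the infinity Laplace equation, Evans and Smart [14] rule out a slope that keeps turning at ever finer scales. We use such turning under the one-sided inequality.

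## 3. Methodology

### 3.1. Preliminaries

#### 3.1.1. Problem Definition

Let $f\in C^\infty(\mathbb R^k)$ satisfy $f(0)-\inf f\le\Delta$. An algorithm *succeeds* when it queries a point with $\|\nabla f\|\le\varepsilon$. Its output counts as a query, and queries may lie anywhere.

The *full oracle* returns the germ of $f$ at the query, which includes its value and all derivatives. The *derivative oracle* returns the germ of $\nabla f$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

#### 3.1.2. Update of MeCAM

With exact gradients and no data augmentation, MeCAM iterates

$$\theta_{t+1}=\theta_t-\eta_t\big[(1-\alpha-\beta)\nabla f(\theta_t)+\alpha\nabla f(\theta_t+\delta_t)+\beta\nabla f(\theta_t-\delta_t)\big],\tag{1}$$

where $\delta_t=\rho_t\nabla f(\theta_t)/(\|\nabla f(\theta_t)\|+\epsilon_0)$. The convergence proof in [1] treats $\beta=\alpha$.

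### 3.2. Curvature Classes

Where $\nabla f(\theta)\neq0$, put $u=\nabla f(\theta)/\|\nabla f(\theta)\|$ and

$$\kappa_\rho f(\theta)=\frac{f(\theta+\rho u)+f(\theta-\rho u)-2f(\theta)}{\rho^2},\qquad \kappa_0f(\theta)=\nabla^2f(\theta)[u,u].$$

Let $\mathcal F_k$ contain the losses with $\kappa_0f\le K$ at all such points. Let $\mathcal A_k\subset\mathcal F_k$ contain those with $\kappa_\rho f\le K$ for every $\rho>0$. Write

$$M=K\Delta/\varepsilon^2.$$

These bounds are one-sided, like the penalty in MeCAM's objective. So is the condition $\lambda_{\max}(\nabla^2f)\le K$, under which gradient descent succeeds in $O(1+M)$ queries. Dividing the curvature by $1+\|\nabla f\|^2$, as in [1], only enlarges the classes and preserves our lower bounds.

**Lemma 3.1.** *Let $f\in\mathcal F_k$ and $r>0$. Every closed ball $B(\theta,r)$ contains a point with loss at most $f(\theta)-r\|\nabla f(\theta)\|+Kr^2/2$. Consequently, $\|\nabla f\|^2\le2K(f-\inf f)$.*

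A step as good as a gradient step on a $K$-smooth loss therefore always exists. The question is how many queries it takes to find one.

### 3.3. Complexity of Curvature-Aware Minimization

All proofs are in Supplementary Material A.

**Deterministic analysis.** We begin with the main lower bound.

**Theorem 3.2.** *Let $k,M\ge C$. For every deterministic algorithm with the full oracle, there is a bounded $f\in\mathcal F_k$, with $\|\nabla f\|\le C\varepsilon$ everywhere, on which the first $\exp(ck^{1/14})$ queries all fail.*

**Theorem 3.3.** *Let $k\ge2$ and $M\ge C$. A deterministic algorithm using values and gradients succeeds on every $f\in\mathcal F_k$ within*

$$M^C\exp\big(C\sqrt{k\log k\log M}\big)$$

*queries.*

At fixed accuracy, the complexity thus exceeds every polynomial in $k$ but is subexponential.

**Randomized analysis.** Randomness does not restore a dimension-free rate.

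**Theorem 3.4.** *Let $k,M\ge C$. For every randomized algorithm with the full oracle, there is $f\in\mathcal F_k$, with $\|\nabla f\|\le C\varepsilon$ everywhere, on which the first $\exp(c(\log k)^{1/3})$ queries all fail with probability at least $1/2$.*

This excludes every guarantee of the form $\Phi(M)\cdot\mathrm{polylog}(k)$, however fast $\Phi$ grows.

**Finite-radius analysis.** Chen et al. propose a better choice of radius as future work. The next results grant the curvature bound at all radii at once.

**Theorem 3.5.** *Let $k\ge2$ and $M\ge C$. Every deterministic algorithm with the derivative oracle needs $(cM)^k$ queries on some $f\in\mathcal A_k$. A fixed set of at most $(1+48M)^k$ queries succeeds on all of $\mathcal F_k$.*

**Corollary 3.6.** *Fix $T$, the constants $\alpha,\beta,\epsilon_0\ge0$, and any schedules $\eta_t,\rho_t$. There is a smooth $f:\mathbb R^2\to[-2,2]$, with $\|\nabla f\|\le2$ and $\kappa_\rho f\le C$ for all $\rho>0$, on which (1) started at $0$ satisfies*

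$$\|\nabla f(\theta_t)\|=\|\nabla f(\theta_t\pm\delta_t)\|=1\qquad(t\le T).$$

All three averages bounded in [1, Theorem 3.4] then equal $1$. This is consistent with that theorem, because the smoothness constant of $f$ depends on $T$.

## 4. Comparison with the Smooth Case

The table collects the bounds for large $k$ and $M\ge C$.

| Assumption | Algorithm and oracle | Lower bound | Upper bound |
|---|---|---|---|
| $\lambda_{\max}(\nabla^2f)\le K$ | randomized, full | $cM$ [6] | $CM$ |
| $\kappa_0f\le K$ | deterministic, full | $\exp(ck^{1/14})$ | $M^C\exp(C\sqrt{k\log k\log M})$ |
| $\kappa_0f\le K$ | randomized, full | $\exp(c(\log k)^{1/3})$ | as above |
| $\kappa_\rho f\le K$ for all $\rho$ | deterministic, derivative | $(cM)^k$ | $(1+48M)^k$ |

For smooth losses in high dimension, ignoring loss values costs only a constant factor. On both $\mathcal A_k$ and $\mathcal F_k$, at fixed accuracy, it raises the deterministic complexity from subexponential to exponential.

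## 5. Conclusion

The smoothness assumption behind MeCAM's rate cannot be replaced by an upper bound on its own curvature penalty. For the vanishing-radius penalty, no other algorithm obtains a dimension-free rate either. These are worst-case asymptotic results with unoptimized constants.

Three questions remain open here: (1) the exact deterministic exponent and the randomized complexity; (2) whether Theorems 3.2 and 3.4 extend to $\mathcal A_k$; and (3) the effect of bounding $|\kappa_\rho f|$, which corresponds to the absolute value used in the experiments of [1]. Our examples rely on large negative values of the curvature.

## References

[1] Z. Chen, Y. Ye, F. Tang, Y. Pan, Y. Xia. Meta curvature-aware minimization for domain generalization. arXiv:2412.11542, 2024.

[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

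[3] T. Wu, T. Luo, D. C. Wunsch II. CR-SAM: Curvature regularized sharpness-aware minimization. AAAI, 2024.

[4] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.

[5] A. Mishkin, A. Khaled, Y. Wang, A. Defazio, R. M. Gower. Directional smoothness and gradient methods: Convergence and adaptivity. NeurIPS, 2024.

[6] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[7] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.

[8] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT, 2023.

[9] Y. Ding, Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

[10] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

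[11] M. G. Crandall, L. C. Evans, R. F. Gariepy. Optimal Lipschitz extensions and the infinity Laplacian. Calc. Var. PDE, 2001.

[12] M. G. Crandall, L. C. Evans. A remark on infinity harmonic functions. Electron. J. Differ. Equ. Conf., 2001.

[13] F. John. Rotation and strain. Comm. Pure Appl. Math., 1961.

[14] L. C. Evans, C. K. Smart. Everywhere differentiability of infinity harmonic functions. Calc. Var. PDE, 2011.

[15] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. ACM National Conference, 1968.

---

# Supplementary Material

## A. Proofs

Write $\mathcal Qh=\nabla^2h[\nabla h,\nabla h]=\|\nabla h\|^2\kappa_0h$. Fix a smooth step $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0<\chi'\le2$ on $(0,1)$.

For scalar $\psi$, the chain rule gives

$$\mathcal Q(\psi\circ h)=\psi'^3\,\mathcal Qh+\psi'^2\psi''\,\|\nabla h\|^4.\tag{2}$$

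If $h_1,h_2,h_3$ depend on disjoint sets of variables and $G_j=\partial_jG$, then

$$\mathcal Q\big(G(h_1,h_2,h_3)\big)=\sum_jG_j^3\,\mathcal Qh_j+\nabla^2G[p,p],\qquad p_j=\|\nabla h_j\|^2G_j.\tag{3}$$

For $x\ne0$, write $r=\|x\|$, $t=\log r$ and $\omega=x/r$. Decompose a unit vector as $d=d_r\omega+d_\perp$, with $d_\perp\perp\omega$. For a smooth curve $v$, the function $P(x)=\langle v(t),x\rangle$ satisfies $\nabla P=v+\langle v',\omega\rangle\omega$ and

$$\begin{aligned}r\,\nabla^2P[d,d]&=\langle v',d\rangle d_r+\big\langle v',\,d_rd_\perp+\|d_\perp\|^2\omega\big\rangle+\langle v'',\omega\rangle d_r^2\\&\le|\langle v',d\rangle|+\|v'\|\|d_\perp\|+\|v''\|.\end{aligned}\tag{4}$$

### A.1. Proof of Lemma 3.1

Let $S=\|\nabla f(\theta)\|$; the case $S=0$ is trivial. Follow steepest descent at unit speed. The gradient norm has derivative $-\kappa_0f\ge-K$. Hence the curve exists for $s<S/K$, and the loss falls by at least $Ss-Ks^2/2$.

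Let $s$ increase to $\min(r,S/K)$. Since $Ss-Ks^2/2$ is maximal at $S/K$, the first claim follows. Taking $r=S/K$ gives the second. ∎

### A.2. Proof of Theorem 3.2

#### A.2.1. Handing Over the Gradient

**Lemma A.1.** *There is an absolute $C_1\ge1$ with the following property. Let $b>0$ be sufficiently small, $n=\lceil b^{-2}\rceil$ and $A=e^{n+4}$. There are smooth $\Psi:\mathbb R\to\mathbb R$ and $\phi:\mathbb R^3\to\mathbb R$, with first and second derivatives bounded by $C$, satisfying (a)–(c).*

*(a) $\Psi$ is concave, $\Psi(0)=0$, $|\log\Psi'|\le C_1b$, and $\Psi''=0$ outside $[-9A,9A]$.*

*(b) $\phi(w)=\Psi(w_1)$ if $\|w\|_\infty\le1$, and $\phi(w)=\Psi(w_2)$ if $\|w\|_\infty\ge2A$. Moreover, $|\phi|\le16A$ if $\|w\|_\infty\le2A$, and $\phi(w)=\phi(w_1,w_2,0)$ if $|w_3|\le1$.*

*(c) Suppose $h_1,h_2,h_3$ depend on disjoint sets of variables near a point. At that point put $w_j=h_j$ and $s_j=\|\nabla h_j\|$, and assume:*

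- *$s_1,s_2\in[1/2,2]$, $s_3\le2$, and $\mathcal Qh_1,\mathcal Qh_2\le\kappa$ for some $\kappa\ge0$;*
- *$|s_1-s_2|\le b$ if $w_1,w_2\ge1$ or $w_1,w_2\le-1$;*
- *$\|\nabla^2h_j\|\le4/|w_j|$ whenever $|w_j|\ge1$.*

*Then, at that point, $h=\phi(h_1,h_2,h_3)$ satisfies*

$$\mathcal Qh\le16\kappa,\qquad e^{-C_1b}\min(s_1,s_2)\le\|\nabla h\|\le e^{C_1b}\max(s_1,s_2).$$

*Proof.* **Construction.** With $r=\|w\|$ and $t=\log r$, set

$$\vartheta(t)=8b+\left(\tfrac\pi2-16b\right)\chi\left(\tfrac{t-3}{n}\right),\qquad v=(\cos\vartheta,\sin\vartheta,0),$$

$$G^0(w)=\langle v(t),w\rangle-b\,[\chi(t-2)-\chi(t-n-3)]\,r.$$

This function is linear for $r\le e^2$ and for $r\ge A$. We have $v_1,v_2\ge7b$ and $\|\nabla G^0-v\|\le4b$, so its first two partial derivatives are positive.

Let $\Pi(w)=\prod_j(1-\chi(|w_j|-1))$ and

$$G(w)=\frac{G^0(w)-\sin(8b)\,\big[\Pi(w)w_2+(1-\Pi(w/A))w_1\big]}{\cos 8b}.$$

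Then $G=w_1$ for $\|w\|_\infty\le1$, and $G=w_2$ for $\|w\|_\infty\ge2A$. The latter region contains $\{r\ge4A\}$. Differentiating gives

$$\|\nabla G-v\|\le Cb,\qquad \|\nabla^2G\|\le\frac{Cb}{1+r},\qquad |G_3|\le\frac{Cb|w_3|}{1+r}.\tag{5}$$

In particular, $|G|\le2r$. Since $w_2\partial_2\Pi\le0$, we have $G_2\ge0$ everywhere. The derivative $G_1$ can be negative only if $A\le|w_1|\le r\le4A$, and then $|G_1|\le Cb$.

Define

$$\mu_0(z)=\frac b{1+z^2}+\frac{b^3}{\sqrt{1+z^2}}+\frac bA,\qquad \mu(z)=\mu_0(z)\big(1-\chi(|z|/A-8)\big).$$

Then $\int_{\mathbb R}\mu\le C(b+b^3\log A)\le Cb$. For an absolute constant $C_2$ chosen below, let

$$\Psi(0)=0,\qquad\Psi'(z)=\exp\Big(-C_2\int_0^z\mu\Big).$$

Finally, put $\sigma(z)=z\chi(|z|-1)$ and $\phi(w)=\Psi(G(w_1,w_2,\sigma(w_3)))$. Properties (a) and (b) follow.

**Curvature.** To prove (c), rename $\sigma(h_3)$ as $h_3$. Now $s_3\le C$ and $\|\nabla^2h_3\|\le C/(1+|w_3|)$. Let $\tilde h=G(h_1,h_2,h_3)$. By (5),

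$$\|\nabla\tilde h\|^2=v_1^2s_1^2+v_2^2s_2^2+O(b),$$

which gives the gradient bounds. We claim that

$$\mathcal Q\tilde h\le2\kappa+C\mu_0(r)\,\mathbf 1_{r\le4A}.\tag{6}$$

This is immediate for $r>4A$. For $r\le4A$, the sign information above and (5) bound the sum in (3) by $2\kappa+Cb^3/(1+r)$. Also $c\le\|p\|\le C$. If $t\notin[3,n+3]$, then (5) gives $\nabla^2G[p,p]\le C\mu_0(r)$.

Suppose $t\in[3,n+3]$. Put $d=p/\|p\|$ and $v^\perp=(-v_2,v_1,0)$. We show that

$$|\langle v^\perp,d\rangle|\le C\big(b+\|d_\perp\|+1/r\big).\tag{7}$$

Indeed, $\langle v^\perp,p\rangle=(s_2^2-s_1^2)v_1v_2+O(b)$. This proves (7) if $w_1,w_2\ge1$ or $w_1,w_2\le-1$. Otherwise some $j\in\{1,2\}$ has $d_rw_j\le1$, so $d_j\le1/r+\|d_\perp\|$. Then $v_j\le C(b+1/r+\|d_\perp\|)$, and (7) again follows.

Here $v'$ is parallel to $v^\perp$, with $\|v'\|\le Cb^2$ and $\|v''\|\le Cb^4$. The cone term of $G^0$ equals $-br$. By (4) and (7),

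$$r\,\nabla^2G^0[d,d]\le Cb^2\big(b+\|d_\perp\|+1/r\big)-b\|d_\perp\|^2\le C(b^3+b^2/r).$$

This proves (6).

For $r\le4A$ we have $|\tilde h|\le2r\le8A$, hence $\mu(\tilde h)\ge\mu_0(r)/4$. By (2),

$$\mathcal Qh=\Psi'^3\big(\mathcal Q\tilde h-C_2\,\mu(\tilde h)\|\nabla\tilde h\|^4\big).$$

Choose $C_2$ to absorb the last term of (6). For small $b$ we have $\Psi'\le2$, so $\mathcal Qh\le16\kappa$. ∎

#### A.2.2. A Long Chain on Few Blocks

Let $m$ be large, and set

$$b=\frac{\log2}{C_1(2m+1)},\qquad\Lambda=100A,\qquad R=\Lambda^{2m},\qquad N=2^{m+1}-1.$$

Thus $\log R\le Cm^3$. Write $\phi_j=\Lambda^j\phi(\cdot/\Lambda^j)$ and $\Psi_j=\Lambda^j\Psi(\cdot/\Lambda^j)$.

Let $\Theta_j=\Psi_{j-1}\circ\cdots\circ\Psi_0$, with $\Theta_0$ the identity. For $j\le2m$, property (a) gives $\Theta_j'\in[1/2,2]$. It also shows that $\Theta_j$ is affine on each side of $[-\Lambda^j/4,\Lambda^j/4]$.

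Define $g_i$ on $\mathbb R^{2^{i+1}-1}$ by $g_0(y)=y$ and, with $j=2i$,

$$\begin{aligned}a&=\phi_j\big(g_i(y),\,\Theta_j(\zeta),\,z_*\big),\\ g_{i+1}(y,\zeta,z)&=\phi_{j+1}\big(a,\,\Psi_j(g_i(z)),\,0\big).\end{aligned}\tag{8}$$

Here $\zeta$ is a scalar, and a star marks the last coordinate of a vector. Put $g=g_m$.

We color the coordinates as they are introduced. In (8), give $y_*$ the color $2i+1$ and $\zeta$ the color $2i+2$, and leave $z_*$ uncolored for now. All other coordinates keep their colors, which are at most $2i$. At the end, give the last coordinate of $g$ the color $0$. Only $2m+1$ colors are used.

Call a smooth function $\xi$ a *curved coordinate* if

$$\big|\|\nabla\xi\|-1\big|\le b/4,\qquad\mathcal Q\xi\le R^{-2},\qquad\|\nabla^2\xi\|\le\frac1{1+|\xi|}.$$

**Lemma A.2.**

1. *Let $\xi_1,\dots,\xi_N$ be curved coordinates such that those of different colors depend on disjoint variables. Then $h=g(\xi_1,\dots,\xi_N)$ satisfies $\|\nabla h\|\in[1/2,2]$ and $\mathcal Qh\le1/R$.*
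2. *If $|y_l|\le1$ for all $l\ge p$, where $1\le p\le N$, then $g(y)=g(y_1,\dots,y_p,0,\dots,0)$ and $|g(y)|\le R$.*
3. *If $l<N$ and $|y_l|\ge R$, then $g$ is locally independent of $y_l$. If $|y_N|\ge R$, then $|g(y)|\ge|y_N|/2$.*

*Proof.* **Part 1.** Substitute the curved coordinates into (8). Call $h$ *$j$-good with lead $\xi$* if, at every point:

- (i) $|\log\|\nabla h\||\le(j+1)C_1b$ and $\mathcal Qh\le16^jR^{-2}$;
- (ii) either $h=\Theta_j(\xi)$ nearby, or both $|h|$ and $|\xi|$ are less than $\Lambda^j/4$.

A curved coordinate is $0$-good. By (2) and concavity, applying $\Psi_j$ turns a $j$-good function into a $(j+1)$-good one with the same lead.

Let $h,h'$ be $j$-good with leads $\xi,\xi'$, and let $\xi''$ be a curved coordinate or zero. Consider $\phi_j(h,h',\xi'')$.

It satisfies (ii) at level $j+1$ with lead $\xi'$. If some input exceeds $2A\Lambda^j$ in absolute value, it locally equals $\Psi_j(h')$. Otherwise its absolute value is at most $16A\Lambda^j$, and $|\xi'|\le4A\Lambda^j$.

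It satisfies (i) at level $j+1$ wherever its inputs locally depend on disjoint variables. To see this, apply Lemma A.1(c) after the rescaling $h\mapsto\Lambda^{-j}h(\Lambda^j\,\cdot)$. Where $|h|\ge\Lambda^j$, property (ii) makes $h$ locally affine in $\xi$, with a slope in $[1/2,2]$ that depends only on $j$ and the sign of $h$. The same holds for $h'$. This supplies the last two hypotheses of (c).

We now prove by induction that $g_i$ is $2i$-good, with its last coordinate as lead. The three inputs of $a$ use disjoint colors, so $a$ is $(j+1)$-good with lead $\zeta$. For the second line of (8), there are two cases.

- If both $|a|$ and $|\Psi_j(g_i(z))|$ are less than $\Lambda^{j+1}$, then $g_{i+1}=\Psi_{j+1}(a)$ locally.
- Otherwise $|a|\ge\Lambda^{j+1}$ or $|z_*|\ge\Lambda^{j+1}/2$. By Lemma A.1(b), $a=\Theta_{j+1}(\zeta)$ locally. The color of $\zeta$ does not occur in $z$, so the inputs use disjoint variables.

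In both cases (i) holds. Since $16^{2m}\le R$, Part 1 follows.

**Part 2.** Take $\xi_l(y)=y_l$. By (ii), a $j$-good function is at most $\Lambda^j$ in absolute value when its lead lies in $[-1,1]$. This gives $|g|\le R$.

For the truncation identity, use induction in (8). Since $|z_*|\le1$, the third input of $a$ can be replaced by zero.

- If $p$ lies in $z$, apply the induction hypothesis to $z$.
- If $p$ is the position of $\zeta$, then $g_{i+1}=\Psi_{j+1}(a)$, which does not involve $z$.
- If $p$ lies in $y$, then $g_{i+1}=\Psi_{j+1}(\Psi_j(g_i(y)))$. Apply the induction hypothesis to $y$.

**Part 3.** Every coordinate except the last occurs as some $y_*$ or $\zeta$ in (8). If its absolute value is at least $R$, then (ii) gives $|g_i(y)|\ge R/2$ or $|a|\ge R/2$, respectively. The corresponding copy of $\phi$ then ignores its first input nearby. The last assertion follows from (ii). ∎

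#### A.2.3. Curved Coordinates through the Queries

A linear coordinate cannot vanish at exponentially many arbitrary points. A curved one can nearly do so.

**Lemma A.3.** *If $k'\ge Cm^{13}$, then for any $N$ or fewer points $x_i\in\mathbb R^{k'}$ there is a curved coordinate with $|\xi(x_i)|<1$ for all $i$.*

*Proof.* Apply Hoeffding's inequality and a union bound to a normalized random sign vector. This yields a unit vector $w$ with

$$|\langle w,x_i-x_j\rangle|\le\eta\|x_i-x_j\|\quad\text{for all }i,j,\qquad\eta=C\sqrt{m/k'}.$$

We use Shepard's inverse-distance weights [15]. Put $\varrho_i=(1+\|x-x_i\|^2)^{1/2}$, $\varrho=\min_i\varrho_i$, and

$$\pi_i=\frac{\varrho_i^{-(m+2)}}{\sum_j\varrho_j^{-(m+2)}},\qquad\xi_0(x)=\sum_i\pi_i(x)\langle w,x-x_i\rangle.$$

Separating the indices with $\varrho_i>2\varrho$ gives

$$\sum_i\pi_i\varrho_i\le2\varrho+N2^{-(m+1)}\varrho\le3\varrho.$$

Hence $|\xi_0|\le3\varrho$, and $|\xi_0(x_i)|\le3\eta$ at the given points.

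Differentiation gives $\|\nabla\pi_i\|\le Cm\pi_i/\varrho$ and $\|\nabla^2\pi_i\|\le Cm^2\pi_i/\varrho^2$. At a given $x$, fix a nearest point $x_*$ and write

$$\xi_0=\langle w,x-x_*\rangle-\sum_i\pi_i\langle w,x_i-x_*\rangle.$$

The coefficients satisfy $|\langle w,x_i-x_*\rangle|\le2\eta\varrho_i$. With $\tau=Cm^2\eta$, we obtain

$$\|\nabla\xi_0-w\|\le\tau,\qquad\|\nabla^2\xi_0\|\le\frac{\tau}{1+|\xi_0|}.$$

Let $\xi=\psi(\xi_0)$, where $\psi(0)=0$, $\psi'(0)=1$ and

$$\frac{\psi''(z)}{\psi'(z)}=-\frac{4\tau\,\big(1-\chi(|z|/R^2-1)\big)}{\sqrt{1+z^2}}.$$

Then $|\log\psi'|\le C\tau\log R$ and $\|\nabla^2\xi\|\le C\tau/(1+|\xi|)$. By (2), $\mathcal Q\xi\le0$ where $|\xi_0|\le R^2$, and $\mathcal Q\xi\le C\tau R^{-2}$ elsewhere.

All requirements hold once $\tau\log R\le cb$. Since $\tau\log R\le Cm^{11/2}/\sqrt{k'}$, it suffices that $k'\ge Cm^{13}$. ∎

#### A.2.4. The Adversary

Take $m=\lfloor ck^{1/14}\rfloor$, and give each color its own block of $k'\ge Cm^{13}$ variables. Fix a smooth $B:\mathbb R\to[0,4]$ with $0\le B'\le1$, $B'=1$ on $[-1,1]$, and $B'=0$ outside $(-2,2)$. Define

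$$\Gamma(y)=R\,B(g(y)/R).\tag{9}$$

When query $x_p$ arrives, use Lemma A.3 in the block of coordinate $p$ to choose $\xi_p$ with $|\xi_p|<1$ at $x_1,\dots,x_p$. Answer with the germ of $\Gamma(\xi_1,\dots,\xi_p,0,\dots,0)$. After $N$ queries, set $f=\Gamma(\xi_1,\dots,\xi_N)$.

For $l\ge p$, we have $|\xi_l|<1$ near $x_p$. By Lemma A.2(2), every answer agrees with $f$, and $B'=1$ at every query. Lemma A.2(1) then gives $\|\nabla f(x_p)\|\ge1/2$. Together with (2), it also gives

$$0\le f\le4R,\qquad\|\nabla f\|\le2,\qquad\kappa_0f\le C_3/R$$

for an absolute constant $C_3$.

Replace $f$ by $(4\varepsilon/s)f(s\,\cdot)$, where $s=KR/(4C_3\varepsilon)$. The curvature is now at most $K$, and every queried gradient exceeds $\varepsilon$. The gap is at most $64C_3\varepsilon^2/K$, which is at most $\Delta$ when $M\ge64C_3$. ∎

### A.3. Proof of Theorem 3.3

**Algorithm.** Fix an integer $1\le q\le k$. Split the variables into $q$ groups of size at most $\lceil k/q\rceil$. Let $\mathcal D$ be a union of $1$-nets of their unit spheres, with $|\mathcal D|\le q3^{\lceil k/q\rceil}$.

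Every unit vector has norm at least $q^{-1/2}$ in some group. It therefore has inner product at least $c_0=1/(2\sqrt q)$ with some $d\in\mathcal D$. Set

$$\gamma=\frac1{112q},\qquad J=\Big\lceil\frac2\gamma\log(4\sqrt M)\Big\rceil,\qquad r_j=\frac{\gamma^{j+1}\varepsilon}K.$$

Start at $x=0$. While $\|\nabla f(x)\|>\varepsilon$, move to the point of least loss among

$$x+\tfrac12c_0r_jd,\qquad d\in\mathcal D,\quad0\le j<J.$$

**A scale with nearly constant slope.** Suppose $f(x)\le f(0)$ and $\|\nabla f(x)\|>\varepsilon$. Let $S(r)=\max_{B(x,r)}\|\nabla f\|$. Lemma 3.1 gives $S(r)^2\le2K(\Delta+rS(r))$. Thus

$$\varepsilon<S(r_J)\le S(r_0)\le4\varepsilon\sqrt M.$$

By the choice of $J$, some $r=r_j$ with $j<J$ satisfies $S(r)\le(1+\gamma)S$, where $S=S(\gamma r)$.

**Progress.** Apply Lemma 3.1 with radius $r/2$ at a point of $B(x,\gamma r)$ where the gradient norm is $S$. Since $Kr\le\gamma S$, we obtain $y$ with

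$$\|y-x\|\le r/2+\gamma r,\qquad f(y)\le f(x)-Sr/2+2\gamma Sr.$$

The loss is $(1+\gamma)S$-Lipschitz on $B(x,r)$, so $\|y-x\|\ge r/2-3\gamma r$.

Let $e=(y-x)/\|y-x\|$, choose $d\in\mathcal D$ with $\langle d,e\rangle\ge c_0$, and put $z=x+c_0rd/2$. Comparing with $x+re/2$ gives

$$\|z-y\|\le\tfrac r2\sqrt{1-c_0^2}+3\gamma r\le\tfrac r2-\tfrac14c_0^2r+3\gamma r.$$

Since $c_0^2/4=7\gamma$,

$$f(z)\le f(y)+(1+\gamma)S\|z-y\|\le f(x)-\gamma Sr\le f(x)-\gamma^{J+1}\varepsilon^2/K.$$

**Count.** There are at most $M\gamma^{-J-1}$ moves, each using $J|\mathcal D|$ queries. The total $T$ satisfies

$$\log T\le C\big(k/q+q\log(2q)\log M\big).$$

Take $q=\big\lceil\sqrt{k/(\log k\log M)}\,\big\rceil$. ∎

### A.4. Proof of Theorem 3.4

Take $m=\lfloor c(\log k)^{1/3}\rfloor$, so that $k\ge R^{10}$. Choose $N$ disjoint blocks of $k'\ge R^9$ variables. Let row $l$ of $U\in\mathbb R^{N\times k}$ have independent entries $\pm k'^{-1/2}$ on block $l$ and zeros elsewhere. Then $UU^\top=I$.

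With $\Gamma$ from (9), define

$$\lambda(x)=\sqrt{1+R^{-8}\|x\|^2},\qquad y(x)=Ux/\lambda(x),\qquad f(x)=\lambda(x)\,\Gamma(y(x)).$$

We have $f\ge0$ and $f(0)\le4R$.

**Curvature.** The chain rule in (8) gives $\|\nabla^2g\|\le C^m\le R$. Put $E=\Gamma(y)-\langle\nabla\Gamma(y),y\rangle$ and $d'=Ud-y\langle\nabla\lambda,d\rangle$. Then

$$\nabla f=U^\top\nabla\Gamma+E\nabla\lambda,\qquad\nabla^2f[d,d]=\lambda^{-1}\nabla^2\Gamma[d',d']+E\,\nabla^2\lambda[d,d].$$

By Lemma A.2(3), $\Gamma$ is locally independent of every coordinate with $|y_l|\ge5R$. These coordinates contribute nothing when $y$ is paired with a derivative of $\Gamma$. The remaining part of $y$ has norm at most $5R\sqrt N\le R^2$.

Since $\|\nabla\lambda\|\le R^{-4}$ and $\|\nabla^2\lambda\|\le R^{-8}$,

$$\|\nabla f-B'U^\top\nabla g\|\le CR^{-2},\qquad\|\nabla^2f-\lambda^{-1}U^\top\nabla^2\Gamma\,U\|\le C/R.\tag{10}$$

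Also $\nabla^2\Gamma=B'\nabla^2g+O(1/R)$.

Let $u$ be the direction of $\nabla f$. If $B'>0$, the direction $u_0$ of $U^\top\nabla g$ satisfies $\|u-u_0\|\le CR^{-2}/B'$. Lemma A.2(1) now gives

$$B'\,\nabla^2g[Uu,Uu]\le4/R+2B'R\|u-u_0\|\le C/R.$$

If $B'=0$, this term vanishes. Therefore $\kappa_0f\le C/R$.

By (10), $\|\nabla f\|\le3$ everywhere, and $\|\nabla f\|>1/4$ wherever $|y_N|\le1$.

**Hiding.** Fix the algorithm's random seed. Simulate it by answering query $x_p$ with the germ of $\lambda\,\Gamma(y_1,\dots,y_p,0,\dots,0)$. In this simulation, $x_p$ depends only on the first $p-1$ rows of $U$. For $l\ge p$, Hoeffding's inequality gives

$$\Pr\big(|y_l(x_p)|\ge1\big)\le2\exp(-k'R^{-8}/2)\le2e^{-R/2}.$$

With probability at least $1-2N^2e^{-R/2}\ge1/2$, none of these events occurs. Lemma A.2(2) then shows that the simulation is the true run on $f$. All $N$ queries have $|y_N|<1$.

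Averaging over the seed yields one fixed $U$ for which the failure probability is at least $1/2$. Rescale as in A.2.4. ∎

### A.5. Proofs of Theorem 3.5 and Corollary 3.6

#### A.5.1. Rotation at Every Radius

For a point $x$ and a unit vector $d$, write $D_sh=h(x+sd)+h(x-sd)-2h(x)$.

**Lemma A.4.** *Let $k\ge2$, let $p,q$ be unit vectors, and let $b>0$ be small. There is a smooth $h$ with $h=\langle q,x\rangle$ near $0$, $h=\langle p,x\rangle$ for $\|x\|\ge1$, and $|\|\nabla h\|-1|\le Cb$. Moreover, $D_sh\le Cbs^2$ for all $s>0$ whenever $d$ is the direction of $\nabla h(x)$ or $\|x\|\ge1$.*

*Proof.* Take $n\ge Cb^{-4}$. Let $v(t)$ move along a great circle from $q$ to $p$ during $t\in[-4n,-3n]$ and be constant on either side, with $\|v'\|\le C/n$ and $\|v''\|\le C/n^2$.

Put $P(x)=\langle v(t),x\rangle$. Define a radial function $W$ by

$$W(0)=0,\qquad W'(r)=b\,\chi\big(1+t/(6n)\big).$$

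It is smooth and convex. Set $h=P-W+\chi(2r-1)W$.

Only the bound on $D_sh$ needs proof. The last summand has Hessian $O(b)$ and vanishes for $r\le1/2$. Thus it suffices to bound $D_s(P-W)$. Note that $D_sW\ge0$.

*Case 1: $r\ge e^{-n}$, with $d$ arbitrary.* The function $P-\langle p,\cdot\rangle$ is supported in $B(0,e^{-3n})$ and bounded by $2e^{-3n}$. Hence $D_sP=0$ unless $s\ge e^{-n}/2$. In that event, $D_sP\le16e^{-n}s^2\le bs^2$.

In the remaining cases, $r<e^{-n}$, and we show that $D_sP\le D_sW$. We may assume $r>0$, since $P$ is odd. We may also assume $r+s\ge e^{-4n}$, since otherwise $P$ is linear on the segment.

*Case 2: $s\ge4r$.* By oddness,

$$D_sP=\int_{-1}^1\langle\nabla P(sd+\tau x)-v(t),x\rangle\,d\tau\le\frac{Cr(1+\log(s/r))}n\le\frac{Cs}n.$$

Here $s/4\ge e^{-5n}$, so $D_sW\ge2[W(3s/4)-W(s/4)]\ge cbs$. This suffices.

*Case 3: $s<4r$.* Now $-5n\le t\le-n$. Put $\gamma=\|d_\perp\|$. We have $\nabla h=v+\nu\omega$ with $|\nu|\le Cb$, and $v'\perp v$. The component of $v$ orthogonal to $\omega$ has length at most $2\gamma$. Consequently,

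$$|\langle v',\omega\rangle|+|\langle v',d\rangle|\le C\gamma/n.\tag{11}$$

At $x'=x+\tau d$ with $|\tau|\le r/2$, the radius $r'$ is comparable to $r$, and the transverse part of $d$ has length $\gamma r/r'$. Also $W'\ge cb$ and $r'W''\ge cb/n$. Therefore

$$D_sW\ge cb\,(\gamma^2+1/n)\,s^2/r\tag{12}$$

for $s\le r/2$. As $D_sW$ is nondecreasing in $s$, (12) extends to $s<4r$ with a smaller $c$.

We claim that

$$D_sP\le C\,(\sqrt\gamma/n+n^{-2})\,s^2/r.\tag{13}$$

For $s\le r/2$, this follows from (4) and (11).

For larger $s$, let $x'\ne0$ be an endpoint, so $r'\le5r$. By (11),

$$|\langle v'(t),x'\rangle|\le C\min(\gamma r,r')/n\le C\sqrt{\gamma rr'}/n.$$

Taylor's formula for $v$ now gives

$$|P(x')-\langle v(t),x'\rangle|\le\frac{C\sqrt{\gamma rr'}}n\Big|\log\frac{r'}r\Big|+\frac{Cr'}{n^2}\log^2\frac{r'}r\le Cr\Big(\frac{\sqrt\gamma}n+\frac1{n^2}\Big).$$

The final bound also holds at $x'=0$, proving (13).

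Finally, $\sqrt\gamma/n\le n^{-1/4}(\gamma^2+1/n)$. Thus (12) dominates (13) when $n\ge Cb^{-4}$. ∎

#### A.5.2. Prescribing Gradients

**Lemma A.5.** *Let $k\ge2$ and $L,\eta>0$, and let $F$ be smooth with $\|\nabla^2F\|\le L$. Take finitely many distinct points $x_i$ and vectors $q_i$ with $\|q_i\|=\|\nabla F(x_i)\|>0$. There is a smooth $f$ with $\nabla f=q_i$ near each $x_i$, such that*

$$|f-F|\le\eta,\qquad\|\nabla f\|\le\|\nabla F\|+\eta,\qquad\kappa_\rho f\le CL\quad(\rho>0).$$

*Proof.* Choose $\varrho$ so small that the balls $B(x_i,2\varrho)$ are disjoint. Let $\ell_i$ be the affine Taylor polynomial of $F$ at $x_i$, and set

$$F_1=F+\sum_i\big(1-\chi(\|x-x_i\|/\varrho-1)\big)(\ell_i-F).$$

Then $\|\nabla^2F_1\|\le CL$, and $F_1=\ell_i$ on $B(x_i,\varrho)$. Values change by $O(L\varrho^2)$ and gradients by $O(L\varrho)$.

Let $p_i$ be the direction of $\nabla F(x_i)$. Obtain $h_i$ from Lemma A.4 with $p_i$ and $q_i/\|q_i\|$, and put

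$$f(x)=F_1(x)+\sum_i\varrho\|q_i\|\,\big(h_i-\langle p_i,\cdot\rangle\big)\Big(\frac{x-x_i}\varrho\Big).$$

Inside $B(x_i,\varrho)$, the gradient of $f$ has the direction of $\nabla h_i$. Outside that ball, Lemma A.4 applies to every direction. Hence

$$\kappa_\rho f\le CL+Cb\sum_i\|q_i\|/\varrho.$$

Choose $\varrho$ small, and then $b$ small. ∎

#### A.5.3. Completing the Proofs

**Lower bound.** Answer every query with the constant gradient $2\varepsilon e_1$. Let $a=C\varepsilon/K$.

If there are fewer than $(\Delta/(4\varepsilon a))^k=(cM)^k$ queries, a volume comparison gives $z\in B(0,\Delta/(4\varepsilon))$ at distance greater than $a$ from all of them. Define

$$F(x)=2\varepsilon a\int_0^{\|x-z\|/a}\chi(s)\,ds.$$

This function is smooth, has gap at most $\Delta/2$, and satisfies $\|\nabla^2F\|\le4\varepsilon/a$. Its gradient norm is $2\varepsilon$ at every query. Lemma A.5, with $\eta=\Delta/4$, gives $f\in\mathcal A_k$ consistent with all the answers.

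**Upper bound.** Following Ekeland's variational argument, let $z$ minimize $f(x)+\varepsilon\|x\|/6$. Then $\|z\|\le6\Delta/\varepsilon$, and $f(x)\ge f(z)-\varepsilon\|x-z\|/6$ for all $x$.

Put $r=\varepsilon/(2K)$ and $S=\max_{B(z,r/2)}\|\nabla f\|$. Lemma 3.1 at a maximizer gives

$$Sr\le Sr/2+\varepsilon r/4+Kr^2/2,$$

so $S\le\varepsilon$. Every $\varepsilon/(4K)$-net of $B(0,6\Delta/\varepsilon)$ therefore contains a successful query. Such a net exists with at most $(1+48M)^k$ points. This proves Theorem 3.5. ∎

**Corollary 3.6.** Run (1) for $T$ steps, answering $e_1$ to every gradient query. All queries lie on the first axis, where $F(x)=\sin x_2$ has gradient norm $1$. Apply Lemma A.5 with $q_i=e_1$ and $L=\eta=1$. ∎
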